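# Round-to-Nearest Is Optimal for Low-Precision Subspace Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace zeroth-order optimizers such as BSZO measure $k$ Gaussian directional derivatives and move in the span of the $k$ directions. When the weights are stored on a grid, every move must be rounded. We determine the cost of this rounding. One parameter $\kappa$, proportional to the grid spacing, governs the answer. For $\kappa\le\sqrt k$, round-to-nearest retains the exact-arithmetic iteration bound up to a constant. For $\kappa\gg\sqrt k$, the optimal iteration count grows by the factor $\exp((1+o(1))I_k(\kappa))$, where $I_k(\kappa)\asymp\min\{\kappa,\kappa^2/k\}$ is an explicit rate function. A constant gain with round-to-nearest attains this exponent. No Bayesian or adaptive choice of subspace coefficients improves it, and neither does any other symmetric rounding rule. Stochastic rounding, the usual remedy for lost updates, is strictly worse: it costs a factor $\exp(\Omega(\kappa^2))$ under every coefficient rule.

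## 1. Introduction

Zeroth-order (ZO) fine-tuning saves memory by keeping little more than one copy of the weights (Malladi et al., 2023). That copy is often held in low precision, so each update is rounded when it is written. Feng and Huang (2026) proposed BSZO, which combines $k$ finite differences by Kalman filtering. They report stable training in fp16 and bf16, and bf16 accuracy that rises with $k$. Their convergence theory assumes exact arithmetic.

First-order experience suggests that round-to-nearest should fail once updates fall below half a grid step, and that unbiased stochastic rounding should replace it (Gupta et al., 2015; Li et al., 2017). Stagnation is also regarded as a central obstacle for quantized ZO methods (Xu et al., 2026).

We ask: **how coarse a grid can a $k$-dimensional subspace optimizer tolerate, and can a better estimator or rounding rule extend that limit?**

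The answer rests on a property of Gaussian directions. Each coordinate of a ZO update is mostly noise, but the log-odds that its sign is correct are proportional to its size. Round-to-nearest keeps only the large coordinates, so it keeps the reliable ones. Stochastic rounding also turns small, unreliable coordinates into full grid steps.

Our contributions are:

1. We prove that round-to-nearest converges on smooth nonconvex losses with a gain that does not depend on the grid. The exact-arithmetic bound is divided by the probability that a weight moves (Theorem 4.1).
2. We prove a lower bound for all coefficient rules and all symmetric rounding rules, and match its exponent including the leading constant (Theorems 4.2 and 4.3).
3. We show that stochastic rounding has a strictly worse exponent, even with optimal adaptive coefficients (Theorem 4.3).
4. We locate the accuracy threshold for polynomially many iterations, up to a factor $1+o(1)$ (Corollary 4.5).

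## 2. Related Work

**Subspace Zeroth-Order Optimization.** Nesterov and Spokoiny (2017) analyze Gaussian directions in exact arithmetic. MeZO (Malladi et al., 2023) uses one direction per step, and BSZO uses $k$. We adopt the linear Gaussian observation model from which Feng and Huang derive their filter.

**Quantized Zeroth-Order Methods.** QuZO (Zhou et al., 2025) uses stochastic rounding, and Xu et al. (2026) use error feedback. The closest guarantee we know is that of Shu and Zhu (2026), who project a $k$-direction update to the nearest grid point. In dimension $n$, with smoothness $L$ and spacing $h$, their storage term alone limits the guaranteed gradient norm to order $n^{3/2}Lh/k$. For noiseless measurements we obtain $nLh/\sqrt k$ at constant slowdown, and we determine the cost of going further. Their model differs from ours: it uses Rademacher directions and includes finite-difference and minibatch errors. Kyo (2026, Appendix A) records a heuristic in which a precision limit of evolution strategies grows with half the logarithm of the number of queries.

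**Rounding in First-Order Methods.** Li et al. (2017) and Li and De Sa (2019) bound the error floor of stochastic rounding. Li et al. also show that its stationary distribution does not concentrate as the step size shrinks. Kim and Park (2026) prove exponential hitting times of the grid minimizer for stochastically rounded gradient descent. Our lower bound concerns accuracies far above the grid scale and covers a class of adaptive methods.

**Probabilistic Tools.** The use of noise as dither is classical (Gray and Stockham, 1993), as is the law of a product of correlated Gaussians (Craig, 1936). The sign symmetry of that law has the form of a fluctuation relation (Crooks, 1999). Our lower bound combines exponential drift analysis (Hajek, 1982) with an inequality of Chen, Dafnis and Paouris (2015).

## 3. Method

### 3.1 Preliminaries

We minimize $\mathcal L:\mathbb R^n\to\mathbb R$ with iterates $\theta_t\in h\mathbb Z^n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate dependence on a parameter.

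**Assumption 3.1.** The gradient of $\mathcal L$ is $L$-Lipschitz, and $\Delta_0:=\mathcal L(\theta_0)-\inf\mathcal L<\infty$.

**Assumption 3.2.** Iteration $t$ draws a fresh matrix $B_t\in\mathbb R^{n\times k}$ with independent standard Gaussian entries and observes
$$Y_t=B_t^\top\nabla\mathcal L(\theta_t)+\nu_t ,$$
where $\nu_t\sim\mathcal N(0,\sigma^2I_k)$ is fresh independent noise and $\sigma\ge0$.

**Definition 3.3.** A *rounding rule* is a possibly random map $\Phi$ such that $\Phi(u)\in\{h\lfloor u/h\rfloor,h\lceil u/h\rceil\}$ and $\Phi(-u)$ has the law of $-\Phi(u)$. *Stochastic rounding* is the rule with $\mathbb E\Phi(u)=u$. We write $Q$ for round-to-nearest, with ties away from zero.

**Definition 3.4.** A *subspace method* chooses coefficients $\mu_t\in\mathbb R^k$ and a rounding rule $\Phi_t$ from $Y_t$, the entire past and private randomness. It then sets
$$\theta_{t+1}=\theta_t-\Phi_t(B_t\mu_t),$$
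applying $\Phi_t$ independently to each coordinate.

This class contains the BSZO update rounded once per iteration, including its Kalman filter, cache and residual-based adaptation. The learning rate is absorbed into $\mu_t$.

### 3.2 Algorithm

Our upper bounds use the simplest member of the class:
$$\theta_{t+1}=\theta_t-Q(\eta B_tY_t).\tag{1}$$
This is BSZO with $k$ coordinate-axis observations and a fixed shrinkage factor, which is absorbed into the gain $\eta$. The $k$ terms of the update are summed before rounding.

### 3.3 Signal and Noise After Rounding

Let $g=\nabla\mathcal L(\theta_t)$, $s^2=\|g\|^2+\sigma^2$, $\rho_j=g_j/s$ and $\lambda=\eta s$. Coordinate $j$ of $\eta B_tY_t$ has the law of $\lambda W_{\rho_j}$. Here $W_\rho$ is a sum of $k$ independent products of two standard Gaussians with correlation $\rho$. Define
$$F(\rho)=\mathbb E\,Q(\lambda W_\rho),\qquad N(\rho)=\mathbb E\,Q(\lambda W_\rho)^2 .$$
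The function $F$ is odd and $N$ is even.

**Lemma 3.5.** Let $\lambda>0$, $\rho\in[0,1]$, $\delta\in(0,1]$ and $r=\rho/(1+\rho)$. Then
$$F(\rho)\ \ge\ \frac r{2\lambda}\,\mathbb E\,Q\!\left(\frac{\lambda W_0}{\sqrt{1-r^2}}\right)^{2}\ \ge\ \frac r{2\lambda}N(0),\tag{2}$$
$$N(\rho)\ \le\ (1+\delta)N(0)+\frac C\delta\Big(\lambda k+\frac{h^2}\lambda\Big)\rho F(\rho).\tag{3}$$

By (2), the ratio $F(\rho)/N(0)$ is at least $\rho/(4\lambda)$ on every grid. It grows as the gain decreases, just as in exact arithmetic. Under stochastic rounding the corresponding ratio is at most $k\rho/(h\,\mathbb E|W_0|)$, however small the gain.

## 4. Theoretical Analysis

Fix an accuracy $\varepsilon>0$ and let $\tau=\inf\{t:\|\nabla\mathcal L(\theta_t)\|\le\varepsilon\}$. Put $s_\varepsilon^2=\varepsilon^2+\sigma^2$ and
$$T_0=\frac{n s_\varepsilon^2}{k\varepsilon^2},\qquad v=\frac{\varepsilon^2}{nL^2h^2},\qquad \kappa=\frac{nLh\,s_\varepsilon}{2\varepsilon^2}.$$
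These satisfy $T_0=4v\kappa^2/k$. Under Assumption 3.2, the exact-arithmetic bound of Feng and Huang is $O(T_0L\Delta_0/\varepsilon^2)$ iterations for $k\le n$. Large $v$ means that the target lies above the grid's own resolution $\sqrt n\,Lh$, which rounded gradient descent attains.

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and let $Z\sim\mathcal N(0,1)$ be independent of it. Define
$$p_k(x)=\Pr(\chi|Z|\ge x),\qquad I_k(x)=\sup_{0\le\alpha<1}\Big\{\alpha x+\frac k2\log(1-\alpha^2)\Big\}.$$
Explicitly,
$$I_k(x)=k(q-1)-\frac k2\log q,\qquad q=\frac{1+\sqrt{1+4x^2/k^2}}2 .$$
Thus $I_k(x)\sim x^2/(2k)$ for $x\ll k$, and $I_k(x)\sim x$ for $x\gg k$.

Assumptions 3.1 and 3.2 hold throughout. All proofs are in Appendix A.

**Theorem 4.1 (Convergence).** Suppose $v,T_0\ge C$. Iteration (1) with $\eta=\varepsilon^2/(4nLs_\varepsilon^2)$ satisfies
$$\mathbb E\tau\le 288\,\frac{L\Delta_0}{\varepsilon^2}\cdot\frac{T_0}{p_k(4\kappa)} .$$
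In particular, rounding costs only a constant factor when $\kappa\le\sqrt k$.

**Theorem 4.2 (Sharp upper bound).** Fix $\delta\in(0,1)$ and $R\ge1$. Suppose $v,\kappa^2/k\ge C_{\delta,R}$. There is a constant gain, depending only on $n,L,\sigma,\varepsilon,\delta$, for which (1) satisfies
$$\Pr\big(\tau\le T_0\,e^{(1+\delta)I_k(\kappa)}\big)\ge1-\delta$$
whenever $\Delta_0\le R\varepsilon^2/L$.

**Theorem 4.3 (Lower bound).** Fix $\delta\in(0,1)$ and suppose $n,v,\kappa^2/k\ge C_\delta$. Let $\mathcal L(\theta)=\frac L2\|\theta\|^2$ and $\theta_0=h\lceil\sqrt{2v}\rceil\mathbf 1$, so that $\Delta_0\le2\varepsilon^2/L$. Every subspace method satisfies
$$\Pr\big(\tau\le\min\{T_0\,e^{(1-\delta)I_k(\kappa)},\,e^{c_\delta n}\}\big)\le\delta .$$
For methods that always use stochastic rounding, the same holds with $c\kappa^2$ in place of $(1-\delta)I_k(\kappa)$.

Since $I_k(\kappa)\le\min\{\kappa,\kappa^2/(2k)\}$, the exponent for stochastic rounding is larger by a factor of at least $c\max\{\kappa,k\}$.

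Fix $R\ge2$. Let $T^*$ be the least $T$ for which some subspace method achieves $\Pr(\tau\le T)\ge\frac12$ on every instance with $\Delta_0\le R\varepsilon^2/L$.

**Corollary 4.4.** Along any sequence of parameters with $v\to\infty$, $\kappa^2/k\to\infty$ and $\sigma\le\varepsilon\sqrt n$,
$$T^*=T_0\exp\big((1+o(1))\,I_k(\kappa)\big).$$

**Corollary 4.5.** Let $\sigma=0$ and $k\log n=o(n)$. Fix $a>1$ and $\delta\in(0,1)$, and set
$$\varepsilon^*=\frac{nLh}{2I_k^{-1}(\log(kn^{a-1}))}\ \asymp_a\ \frac{nLh}{\sqrt{(k+\log n)\log n}} .$$
For large $n$, we have $T^*\le n^a$ at $\varepsilon=(1+\delta)\varepsilon^*$ and $T^*>n^a$ at $\varepsilon=(1-\delta)\varepsilon^*$. Methods that always use stochastic rounding already need more than $n^a$ iterations at $\varepsilon=c_a\,nLh/\sqrt{k+\log n}$.

In the range $\sqrt k\ll\kappa\ll k$, the leading exponent depends on $h$ and $k$ only through $h^2/k$. Quadrupling the subspace dimension therefore compensates for one lost bit of precision.

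## 5. Conclusion

For Gaussian subspace optimizers on a grid, a constant gain with round-to-nearest has the optimal complexity exponent. Adaptive filtering cannot improve that exponent, and stochastic rounding worsens it.

These results isolate storage rounding on a uniform grid. They do not cover rounded query points, floating-point grids, general minibatch noise, or implementations that round after each of the $k$ additions. The lower bound does not constrain sparse directions or per-weight error feedback. We have run no experiments.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- C. C. Craig. On the frequency function of $xy$. *Ann. Math. Statist.*, 1936.
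- G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.
- J. Feng, Z. Huang. Robust and efficient zeroth-order LLM fine-tuning via adaptive Bayesian subspace optimizer. arXiv:2601.01452, 2026.
- R. M. Gray, T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory*, 1993.
- S. Gupta et al. Deep learning with limited numerical precision. *ICML*, 2015.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- N. Kim, S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
- L. Kyo. Breaking precision walls in first-, second-, and zeroth-order optimizers: one constant, set in advance. arXiv:2611.10730, 2026.
- H. Li et al. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.
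- Z. Li, C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Y. Shu, Z. Zhu. Compander-aligned query geometry for quantized zeroth-order optimization. arXiv:2605.10673, 2026.
- Y. Xu et al. Quantized evolution strategies: high-precision fine-tuning of quantized LLMs at low-precision cost. arXiv:2602.03120, 2026.
- J. Zhou et al. QuZO: quantized zeroth-order fine-tuning for large language models. arXiv:2502.12346, 2025.

## Appendix A. Theoretical Proofs

### A.1 Auxiliary Lemmas

We use the standard bound $\Pr(\chi\ge x)\le e^{-x^2/8}$ for $x\ge2\sqrt k$.

**Lemma A.1 (Tails).** Let $x\ge0$, $u\in[0,1]$ and $I=I_k(x)$. Then

(a) $\frac13\min\{x,x^2/k\}\le I\le\min\{x,x^2/(2k)\}$ and $u^2I\le I_k(ux)\le uI$;

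(b) $c\,e^{-I-C\sqrt I}\le p_k(x)\le2e^{-I}$.

*Proof.* (a) For the first lower bound take $\alpha=\frac12\min\{1,x/k\}$. The upper bound follows from $\log(1-\alpha^2)\le-\alpha^2$. Replacing $\alpha$ by $u\alpha$ and using $\log(1-u^2\alpha^2)\ge u^2\log(1-\alpha^2)$ gives $I_k(ux)\ge u^2I$. Convexity gives $I_k(ux)\le uI$.

(b) Since $\mathbb Ee^{\alpha\chi Z}=(1-\alpha^2)^{-k/2}$, the upper bound is Chernoff's. With $q$ as in Section 4, we have $x^2=k^2q(q-1)$ and $k(q-1)\le2I$. Hence
$$p_k(x)\ge\Pr(\chi^2\ge kq)\,\Pr\big(Z^2\ge k(q-1)\big).$$
The second factor is at least $c\,e^{-k(q-1)/2-\sqrt{2I}}$.

The interval $[k,k+\sqrt k]$ has $\chi^2$-probability at least $c$. Shifting a point $y$ of this interval by $k(q-1)$ multiplies the density by
$$\big(1+\tfrac ky(q-1)\big)^{k/2-1}e^{-k(q-1)/2}\ \ge\ q^{k/2-2\sqrt k}\,e^{-k(q-1)/2},$$
because the base lies in $[q^{k/y},q]$. Finally, $\sqrt k\log q\le\sqrt{k(q-1)}\le\sqrt{2I}$. Multiplying the two factors proves the claim. ∎

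**Lemma A.2 (Law of one coordinate).** Let $X,X'$ be independent $\mathrm{Gamma}(k/2,1)$ variables and let $\rho\in[0,1]$.

(a) We may take $W_\rho=(1+\rho)X-(1-\rho)X'$. For $\alpha,\beta\ge0$, the variable $\alpha X-\beta X'$ has the law of $\frac{\alpha-\beta}2\chi^2+\sqrt{\alpha\beta}\,\chi Z$.

(b) For $w>0$, the density of $W_\rho$ satisfies $f(-w)=\omega(w)f(w)$, where $\omega(w)=e^{-2\rho w/(1-\rho^2)}$. For $\rho=1$ we set $\omega=0$.

(c) With $\ell=4(\sqrt k+k\rho)$, we have $\Pr(W_\rho\ge w+\ell)\le\frac12\Pr(W_\rho\ge w)$ for all $w>0$.

*Proof.* (a) The identity $xy=\frac14((x+y)^2-(x-y)^2)$ gives the Gamma representation. Conditioning on one Gaussian of each pair gives the representation $\rho\chi^2+\sqrt{1-\rho^2}\chi Z$. Both hold for all $\rho\in[-1,1]$. Rescaling proves the second claim.

(b) For $\rho<1$, the joint density of $((1+\rho)X,(1-\rho)X')$ at $(x,x')$ is a symmetric function times $e^{\rho(x-x')/(1-\rho^2)}$. Exchange $x$ and $x'$. For $\rho=1$, use $W_1\ge0$.

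(c) For $k\ge2$, $W_\rho$ is log-concave. The ratio of the two tails is then at most
$$\frac{\Pr(W_\rho\ge\ell)}{\Pr(W_\rho\ge0)}\le\frac{2\,\mathbb EW_\rho^2}{\ell^2}\le\frac14 .$$
For $k=1$, write $W_\rho=S(V+\rho)$. Here $S=X+X'$ is standard exponential and independent of $V=(X-X')/S\in[-1,1]$. Conditioning on $V$ bounds the ratio by $e^{-\ell/2}$. ∎

**Lemma A.3 (Gaussian dither).** For $m\ge0$ and $u>0$,
$$\mathbb EQ(m+uZ)\ge\frac mu\,\mathbb E[ZQ(uZ)].$$

*Proof.* The left side vanishes at $m=0$. Its derivative in $m$ is $h$ times the sum of the $\mathcal N(m,u^2)$ density over the points $(i+\frac12)h$, $i\in\mathbb Z$. By Poisson summation and the Jacobi triple product, this derivative equals
$$\prod_{i\ge1}(1-z^{2i})\big(1-2z^{2i-1}\cos(2\pi m/h)+z^{4i-2}\big),\qquad z=e^{-2\pi^2u^2/h^2}.$$
It is smallest at $m=0$, where differentiating the Gaussian density shows that it equals $\mathbb E[ZQ(uZ)]/u$. ∎

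**Lemma A.4 (Decoupling).** Let $\xi\in\mathbb R^n$ be Gaussian with any mean and covariance $I_n-\rho\rho^\top$, where $\|\rho\|\le1$. For nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(\xi_j)\le\prod_j\big(\mathbb Ef_j(\xi_j)^2\big)^{1/2}.$$

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris (2015), with all exponents equal to 2, gives this inequality for every centered Gaussian vector whose covariance satisfies $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$. The mean can be absorbed into the $f_j$. Since $1-\rho_i^2\ge\sum_{j\ne i}\rho_j^2$,
$$u^\top(2\,\mathrm{diag}(\Sigma)-\Sigma)u=\sum_i(1-\rho_i^2)u_i^2+\sum_{i\ne j}\rho_i\rho_ju_iu_j\ge\sum_{i<j}(u_i\rho_j+u_j\rho_i)^2\ge0 .\qquad∎$$

### A.2 Proof of Lemma 3.5

We use $|Q(x)|\le2|x|$ for all $x$, and $|Q(x)|\ge\frac23|x|$ for $|x|\ge h/2$. Put $b=h/(2\lambda)$.

**Step 1: The mean.** We have $1+\rho=1/(1-r)$ and $1-\rho\le1/(1+r)$. By Lemma A.2(a),
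$$W_\rho\ \ge\ \frac X{1-r}-\frac{X'}{1+r}\ \overset d=\ r\tilde\chi^2+\tilde\chi Z,\qquad\tilde\chi=\frac\chi{\sqrt{1-r^2}} .$$
Since $Q$ is nondecreasing, Lemma A.3 applied conditionally on $\tilde\chi$ gives
$$F(\rho)\ge r\,\mathbb E\big[\tilde\chi Z\,Q(\lambda\tilde\chi Z)\big].$$
Now use $xQ(x)\ge\frac12Q(x)^2$ and the monotonicity of $Q(x)^2$ in $|x|$. This proves (2).

**Step 2: Splitting the second moment.** Write $W=W_\rho$. Let $H(w)=Q(\lambda w)(1-\omega(w))$ for $w>0$, and $H(w)=0$ otherwise. Lemma A.2(b) gives
$$F(\rho)=\mathbb EH(W),\qquad N(\rho)=\mathbb E\big[Q(\lambda W)^2(1+\omega(W));\,W>0\big].$$
Because $W_\rho\ge W_0$ in the Gamma coupling,
$$\mathbb E\big[Q(\lambda W)^2\omega(W);\,W>0\big]=\mathbb E\big[Q(\lambda W)^2;\,W<0\big]\le\tfrac12N(0).$$
Also $1+\omega=2\omega+\omega(1-\omega)+(1-\omega)^2\le2(1+\delta)\omega+\frac2\delta(1-\omega)^2$. Therefore
$$N(\rho)\le(1+\delta)N(0)+\tfrac2\delta\,\mathbb EH(W)^2.$$

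**Step 3: Bounding the remainder.** Let $\bar w=b+\ell$. The function $H$ is nondecreasing. By concavity of $1-\omega$, we have $H(w)\le3(w/\bar w)^2H(\bar w)$ for $w\ge\bar w$. Lemma A.2(c) gives $\Pr(W\ge i\bar w)\le2^{1-i}\Pr(W\ge\bar w)$ for integers $i\ge1$. Splitting the expectation at $\bar w$,
$$\mathbb EH(W)^2\le H(\bar w)F(\rho)+CH(\bar w)^2\Pr(W\ge\bar w)\le CH(\bar w)F(\rho).$$
Moreover, $H(\bar w)\le C\lambda\bar w\min\{1,\rho\bar w\}$. If $k\rho\ge b+\sqrt k$, then $\bar w\le8k\rho$. Otherwise $\bar w\le8(b+\sqrt k)$. In both cases $H(\bar w)\le C\lambda\rho(k+b^2)$, which proves (3). ∎

### A.3 Proof of the Convergence Theorems

**Step 1: Single-step descent.** Take $\eta=\gamma\varepsilon^2/(nLs_\varepsilon^2)$ with $\gamma\in[\frac14,1]$, and condition on an iterate with $\|g\|>\varepsilon$. Then
$$L\eta k\le\frac1{T_0},\qquad\frac{Lh^2}{\eta s^2}\le\frac4v,\qquad nL\le\frac{\gamma\|g\|^2}{\eta s^2},\qquad b=\frac{\kappa s_\varepsilon}{\gamma s}\le\frac\kappa\gamma .$$
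Smoothness gives
$$\mathbb E\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\sum_j|g_j|F(|\rho_j|)+\frac L2\sum_jN(|\rho_j|).$$
Note that $(\lambda k+h^2/\lambda)|\rho_j|=(\eta k+h^2/(\eta s^2))|g_j|$. If $v,T_0\ge C/\delta^2$, then (3) yields
$$\mathbb E\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-(1-\delta)\sum_j|g_j|F(|\rho_j|)+(1+\delta)\gamma A,\qquad A:=\frac{\|g\|^2N(0)}{2\eta s^2}.\tag{4}$$
Since $N(0)\ge\frac49\lambda^2\,\mathbb E[W_0^2;|W_0|\ge b]\ge\frac49\lambda^2k\,p_k(b)$, we also have
$$A\ge\frac29\eta k\varepsilon^2\,p_k(\kappa/\gamma)=\frac{2\gamma\varepsilon^2}{9LT_0}\,p_k(\kappa/\gamma).\tag{5}$$

**Step 2: Proof of Theorem 4.1.** By (2), $\sum_j|g_j|F(|\rho_j|)\ge A/2$. With $\gamma=\delta=\frac14$, inequalities (4) and (5) give an expected decrease of at least
$$\frac A{16}\ge\frac{\varepsilon^2p_k(4\kappa)}{288LT_0}$$
at each step before $\tau$. Summing up to $\tau\wedge T$ and letting $T\to\infty$ proves the bound. The last sentence of the theorem follows from Lemma A.1. ∎

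**Step 3: The sharp constant.** For Theorem 4.2, let $\delta\le1/100$ and $\gamma=1-4\delta$. The hypotheses make $T_0=4v\kappa^2/k$ large, so (4) applies. We claim that if $b^2/k\ge C_\delta$, then
$$F(\rho)\ge\frac{\rho N(0)}{2(1+\delta)\lambda}\qquad\text{for all }\rho\in[0,1].\tag{6}$$
For $\rho\le\delta$ this follows from (2). For $\rho>\delta$ we have $r\ge\rho/2>\delta/2$, so (2) gives
$$F(\rho)\ge\frac{\rho h^2}{4\lambda}\,p_k(ub),\qquad u=\sqrt{1-\delta^2/4}.$$
Lemma A.1 gives $p_k(ub)\ge c\,e^{-uI_k(b)-C\sqrt{I_k(b)}}$ and
$$N(0)=h^2\sum_{i\ge1}(2i-1)\,p_k((2i-1)b)\le Ch^2e^{-I_k(b)}.$$
As $I_k(b)$ is large, $h^2p_k(ub)\ge2N(0)$. This proves (6). Substituting into (4), the expected decrease is at least
$$\Big(\frac{1-\delta}{1+\delta}-(1+\delta)(1-4\delta)\Big)A\ge\delta A .$$

**Step 4: Proof of Theorem 4.2.** Let $\tau'$ be the first time at which $\|g\|\le\varepsilon$ or $\mathcal L-\inf\mathcal L>R\varepsilon^2/(\delta L)$. Before $\tau'$, smoothness gives $\|g\|^2\le2R\varepsilon^2/\delta$. Hence $b\ge\kappa\sqrt{\delta/(2R)}$ and Step 3 applies.

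The stopped optimality gap is a nonnegative supermartingale, so $\Pr(\tau'\ne\tau)\le\delta$. By (5), $\mathbb E\tau'\le C_\delta RT_0/p_k(\kappa/\gamma)$. Lemma A.1 gives $I_k(\kappa/\gamma)\le I_k(\kappa)/\gamma^2$. Markov's inequality now shows that
$$\Pr\big(\tau>T_0e^{(1+20\delta)I_k(\kappa)}\big)\le2\delta$$
once $I_k(\kappa)\ge C_{\delta,R}$. Rescaling $\delta$ completes the proof. ∎

### A.4 Proof of the Lower Bound

Rescale so that $L=h=1$. Then $\varepsilon^2=nv$ and $s_\varepsilon=2v\kappa$. Let $\delta\le1/100$. Choose $K$ large in terms of $\delta$, and then take $n,v,\kappa^2/k$ large in terms of both.

**Step 1: A truncated potential.** Very large coordinates can be reduced quickly, so we cap their contribution. Put $w=K\sqrt v$ and
$$\varphi(x)=\frac{w^2}3\Big(1-\big(1-x^2/w^2\big)_+^3\Big),\qquad U(x)=\sum_j\varphi(x_j)\le\|x\|^2 .$$
The function $\varphi$ is even, $C^2$ and nondecreasing in $|x|$. Direct calculation gives
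$$\tfrac13\min\{x^2,w^2\}\le\varphi\le\tfrac13w^2,\qquad\varphi\ge x^2-x^4/w^2,$$
$$|\varphi'|\le w,\qquad0\le x\varphi'\le2\varphi,\qquad\varphi''\ge2-12\min\{x^2/w^2,1\}.$$
Taylor's theorem then yields
$$\varphi(x+J)-\varphi(x)\ge\varphi'(x)J+J^2\big(1-36\varphi(x)/w^2-12J^2/w^2\big).\tag{7}$$
Initially $U(\theta_0)\ge(1+\delta)nv$. It suffices to show that $U$ stays above $nv$.

**Step 2: Conditioning on the observation.** Fix an iterate $x$ with $U=U(x)>nv$. Put $s^2=\|x\|^2+\sigma^2$, $\rho=x/s$ and $\chi=\|Y\|/s$. Then $|\rho_j|\le|x_j|/(2v\kappa)$. Given the past, $\chi$ has the law defined in Section 4.

In Steps 2–6, condition also on $Y$, $\mu$ and the choice of rounding rule, and assume $\chi\le\kappa v^{1/4}$. Let $m=\|\mu\|$. Gaussian conditioning and the symmetry of $\Phi$ show that the next iterate has the law of $x+J$, where
$$J_j=\Phi(m\xi_j),\qquad\xi\sim\mathcal N(a\rho,\,I_n-\rho\rho^\top),\qquad|a|\le\chi .$$
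Here $a=-\mu^\top Y/(ms)$, with $a=0$ if $m=0$. For a single coordinate we write $\xi_j=a\rho_j+\sqrt{1-\rho_j^2}\,Z$.

Set $\beta=\delta/w^2$ and
$$\Gamma_j=-\frac1{2\beta}\log\mathbb Ee^{-2\beta\varphi(x_j+J_j)}\ge0 .$$
Lemma A.4, with Jensen's inequality for the rounding randomness, gives
$$\mathbb Ee^{-\beta U(x+J)}\le e^{-\beta\sum_j\Gamma_j}.\tag{8}$$

For an absolute constant $c_0\le1$ fixed in Step 5, define
$$\mathcal E=\{\chi\ge c_0\kappa\}\cup\{|Z|\ge\kappa/2\}\cup\{\chi|Z|\ge(1-11\delta)\kappa\},$$
$$D(\chi)=(1+\chi/\kappa)^2\,\mathbb E_Z\big[(1+|Z|)^4\mathbf 1_{\mathcal E}\big].$$
For methods that always use stochastic rounding, take $\mathcal E=\{\chi\ge c_0\kappa\}$ instead. Steps 3–6 prove
$$\sum_j\Gamma_j\ \ge\ \bar U-C_\delta\,nD(\chi),\qquad\bar U:=\min\{U,(1+\delta)nv\}.\tag{9}$$
We will use the following consequence of $e^{-z}\le1-z+z^2$ for $|z|\le1$. Any random variable $d$ with $|d|\le w^2/3$ satisfies
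$$-\frac1{2\beta}\log\mathbb Ee^{-2\beta d}\ge\mathbb Ed-2\beta\,\mathbb Ed^2.\tag{10}$$

**Step 3: Large updates, $m\ge2\sqrt v$.** All but at most three coordinates have $\rho_j^2\le\frac14$. For these, $m\xi_j$ has variance at least $3v$, and $|J_j-m\xi_j|\le1$. Shifting a centered Gaussian cannot decrease the mean of an even function that is nondecreasing in $|x|$ (Anderson, 1955). By (10),
$$\Gamma_j\ge(1-\delta)\big(\mathbb E\varphi(\sqrt{3v}Z)-w\big)\ge(1-\delta)\big(3v-27v/K^2-w\big)\ge2v .$$
Thus $\sum_j\Gamma_j\ge2v(n-3)\ge\bar U$.

**Step 4: Coordinate estimates for $m<2\sqrt v$.** Let $N_*=\mathbb E\Phi(mZ)^2$ and $\varphi_j=\varphi(x_j)$.

Call $j$ *far* if $|x_j|>2w$. Then $\varphi_j=w^2/3$ and $m|a\rho_j|\le v^{-1/4}|x_j|$, so $|J_j|\le|x_j|/4+m|Z|$. The potential of this coordinate can change only if $m|Z|\ge w/2$. On that event $|\Phi(mZ)|\ge w/4$. By (10),
$$\Gamma_j-\varphi_j\ge-w^2\Pr(m|Z|\ge w/2)\ge-16N_*=N_*\big(1-51\varphi_j/w^2\big).\tag{11}$$

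Call the other coordinates *near*. They satisfy $|\rho_j|\le K/(\kappa\sqrt v)$ and $|a\rho_j|\le1$. From (7), (10) and $|\varphi'|\le w$,
$$\Gamma_j-\varphi_j\ge\varphi'(x_j)\,\mathbb EJ_j+\Big(1-2\delta-\frac{36\varphi_j}{w^2}\Big)\mathbb EJ_j^2-\frac{12}{w^2}\mathbb EJ_j^4.\tag{12}$$
The densities of $\xi_j$ at $z$ and $-z$ have ratio $e^{2a\rho_jz/(1-\rho_j^2)}$, and $u\mapsto\mathbb E\Phi(u)$ is odd. Hence
$$\mathbb EJ_j=\mathbb E\Big[J_j\tanh\frac{a\rho_j\xi_j}{1-\rho_j^2}\Big].$$
Since $|\varphi'(x_j)\rho_j|\le\varphi_j/(v\kappa)$, it follows that
$$|\varphi'(x_j)\,\mathbb EJ_j|\le(1+\delta)\frac{\varphi_j}v\,\mathbb E\Big[\frac{\chi|\xi_j|}\kappa|J_j|\Big].\tag{13}$$

**Step 5: Moderate updates and stochastic rounding.** Suppose $4\le m<2\sqrt v$, or $m<4$ and $\Phi$ is stochastic rounding. Put $M=m+m^2$. For near coordinates,
$$N_*,\ \mathbb EJ_j^2\in[cM,CM],\qquad\mathbb EJ_j^4\le CvM,\qquad|\varphi'(x_j)\,\mathbb EJ_j|\le C\,\frac{m\chi}\kappa\frac{\varphi_j}v .$$
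In the first case these follow from $|J_j-m\xi_j|\le1$ and (13). In the second they follow from $\mathbb E[J_j\mid\xi_j]=m\xi_j$, $\mathbb E[|J_j|\mid\xi_j]=m|\xi_j|$, and the fact that $J_j$ is an integer of size at most $1+4|\xi_j|$.

Summing (11) and (12), for large $K$ there are absolute constants $c_1,C_1$ with
$$\sum_j\Gamma_j\ge U+c_1Mn-C_1\Big(\frac M{K^2}+\frac{m\chi}\kappa\Big)\frac Uv .$$
The right side is nondecreasing in $U$, because $M\le6v$ and $m\chi/\kappa\le2v^{3/4}$. Replacing $U$ by $\bar U\le2nv$ gives
$$\sum_j\Gamma_j\ge\bar U+n\Big(\frac{c_1}2(m+m^2)-2C_1\frac{m\chi}\kappa\Big).$$
Set $c_0=\min\{1,c_1/(4C_1)\}$. The bracket is nonnegative if $\chi<c_0\kappa$, and it is always at least $-C(\chi/\kappa)^2$. This proves (9) in these cases. For stochastic rounding, all values of $m$ are now covered.

**Step 6: Small updates, $m<4$, with any rounding rule.** Let
$$G=\{z:\ |z|\le\kappa,\ \chi|z|\le(1-10\delta)\kappa\}$$
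if $\chi\le\kappa$, and let $G=\emptyset$ otherwise. For near $j$, the log density ratio of $\xi_j$ to $Z$ is
$$-\frac12\log(1-\rho_j^2)+\frac{2a\rho_jz-a^2\rho_j^2-\rho_j^2z^2}{2(1-\rho_j^2)} .$$
On $G$ this is $O(K/\sqrt v)$, so the density ratio lies in $[1-\delta,1+\delta]$.

Outside $\mathcal E$, both $Z$ and $\xi_j$ belong to $G$. Indeed, there $|\xi_j|\le1+|Z|$ and $\chi|\xi_j|\le\chi|Z|+\kappa K/\sqrt v$. On $\mathcal E$ we use $|J_j|,|\Phi(mZ)|\le C(1+|Z|)$.

We also have $\mathbb E\Phi(mZ)^4\le CN_*$. To see this, note that $\Phi^4=\Phi^2$ when $m|Z|<1$. The event $m|Z|\ge1$ has probability at most $N_*$. Given that event, $|Z|-1/m$ is stochastically dominated by $|Z|$, so the conditional fourth moment is bounded.

Combine these facts with $|J_j|\le J_j^2$, which holds because $J_j$ is an integer. Writing $D=D(\chi)$, we obtain
$$|\mathbb EJ_j^2-N_*|\le\delta N_*+CD,\qquad\mathbb EJ_j^4\le CN_*+CD,$$
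$$\mathbb E\Big[\frac{\chi|\xi_j|}\kappa|J_j|\Big]\le(1-10\delta)(1+\delta)N_*+CD .$$
Substitute into (12) and (13), using $\varphi_j/v\le K^2$ and $72/K^2\le\delta$:
$$\Gamma_j-\varphi_j\ge N_*\big(1-4\delta-(1-7\delta)\varphi_j/v\big)-C_\delta D .$$
By (11), this also holds for far coordinates. Summing,
$$\sum_j\Gamma_j\ge U+N_*\big((1-4\delta)n-(1-7\delta)U/v\big)-C_\delta nD .$$
The right side is nondecreasing in $U$, since $N_*\le C\le v$. At $U=\bar U$ the middle term is nonnegative. This completes the proof of (9).

**Step 7: From one step to the hitting time.** Write $U_t=U(\theta_t)$, and let $\chi_t$ be the value of $\chi$ at iteration $t$. From time $\tau$ on, replace the $\chi_t$ by independent copies. Define
$$S_t=\exp\Big(-\beta U_t-\beta C_\delta n\sum_{i<t}D(\chi_i)\Big)\,\mathbf 1\big\{U_i>nv\text{ and }\chi_i\le\kappa v^{1/4}\text{ for all }i<t\big\},$$
with $C_\delta$ from (9). By (8) and (9),
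$$\mathbb ES_{t+1}\le\mathbb ES_t+e^{-\beta(1+\delta)nv},\qquad\text{so}\qquad\mathbb ES_t\le(t+1)e^{-\beta(1+\delta)nv}.$$

Suppose that $\tau\le T$, that $\chi_i\le\kappa v^{1/4}$ for all $i<T$, and that $C_\delta\sum_{i<T}D(\chi_i)\le\delta v/2$. At the first $t$ with $U_t\le nv$ we then have $t\le T$ and $S_t\ge e^{-\beta(1+\delta/2)nv}$. Markov's inequality and a union bound give
$$\Pr(\tau\le T)\le(T+1)^2e^{-\delta^2n/(2K^2)}+Te^{-\kappa^2\sqrt v/8}+\frac{C_\delta T}v\,\mathbb ED(\chi).\tag{14}$$

**Step 8: Evaluating the bound.** The first term of (14) is at most $\delta/3$ for $T\le e^{c_\delta n}$. The second is at most $\delta/3$ for $T\le T_0e^{\kappa^2}$, since $T_0\le4v\kappa^2$.

Each moment of $\chi/\kappa$ is bounded uniformly in $k$, so Hölder's inequality gives $\mathbb ED\le C_\delta\Pr(\mathcal E)^{1-\delta}$. Put $I=I_k(\kappa)\le\kappa$. By Lemma A.1,
$$\Pr(\mathcal E)\le e^{-c_0^2\kappa^2/8}+2e^{-\kappa^2/8}+2e^{-(1-22\delta)I}\le5e^{-(1-22\delta)I}.$$
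Also $T_0/v=4\kappa^2/k\le C(1+I)^2$. For $T\le T_0e^{(1-25\delta)I}$, the third term of (14) is therefore at most $C_\delta(1+I)^2e^{-2\delta I}\le\delta/3$. Rescaling $\delta$ proves the general bound.

For stochastic rounding, the smaller event $\mathcal E$ gives $\mathbb ED\le C_\delta e^{-c_0^2\kappa^2/9}$. The third term is then at most $\delta/3$ for $T\le T_0e^{c_0^2\kappa^2/10}$. ∎

### A.5 Proof of the Corollaries

**Corollary 4.4.** The condition $\sigma\le\varepsilon\sqrt n$ gives $T_0\le n(n+1)$ and $I_k(\kappa)\le\kappa\le n/\sqrt v$. Hence $n\to\infty$ and $T_0e^{I_k(\kappa)}=e^{o(n)}$, so the cap $e^{c_\delta n}$ in Theorem 4.3 is eventually inactive. Apply Theorems 4.2 and 4.3 for each fixed $\delta<\frac12$. ∎

**Corollary 4.5.** For $\sigma=0$ we have $T_0=n/k$, $\kappa=nLh/(2\varepsilon)$ and $v=n/(4\kappa^2)$. Let $\kappa^*$ be the value of $\kappa$ at $\varepsilon^*$, so that $T_0e^{I_k(\kappa^*)}=n^a$. Lemma A.1 gives $(\kappa^*)^2\asymp_a(k+\log n)\log n=o(n)$. Thus Corollary 4.4 applies at $\varepsilon=(1\pm\delta)\varepsilon^*$. The first two claims follow from
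$$I_k\Big(\frac{\kappa^*}{1+\delta}\Big)\le\frac{I_k(\kappa^*)}{1+\delta},\qquad I_k\Big(\frac{\kappa^*}{1-\delta}\Big)\ge\frac{I_k(\kappa^*)}{1-\delta}.$$
For the last claim, apply Theorem 4.3 with failure probability $\frac14$ and $\kappa^2=(k+\log n)/(4c_a^2)$, taking $c_a$ sufficiently small. ∎
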